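\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}
\newenvironment{assumption}[1]{\medskip\noindent{\bf Assumption #1.}}{\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}
\newcommand{\ada}[1]{\emph{#1).}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\rs}{\rho^*}
\newcommand{\rss}{\rho^{**}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
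\newcommand{\cW}{\mathcal W}

\begin{document}
\title{The Inner Cone Condition Cannot Replace Thickness\\ in Density-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rates for estimating the first split of a cluster tree are known under two regularity conditions on the level sets, thickness and the inner cone condition. We show that the second is statistically much weaker than the first. For $\alpha$-H\"older densities in dimension $d\geq2$ with separation exponent $\kappa$, thickness of order $\gamma\in[0,1)$, and the inner cone condition, the minimax rate is $n^{-s/(2s+d)}$ with $s=\max\{\alpha,\gamma\kappa\}$, up to logarithmic factors. The inner cone condition thus never improves the exponent. It does improve the logarithm: for $\kappa>\alpha$ it yields the rate $(n\log^3n)^{-\alpha/(2\alpha+d)}$, which is faster than that of estimating the density at one point. The lower bound rests on a construction of moment matching priors under hard geometric constraints.
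\end{abstract}
\textbf{MSC2020 Subject Classification:} \textbf{Primary:} 62H30; \textbf{Secondary:} 62C20, 62G05

\section{Introduction}

In Hartigan's model \cite{Hartigan75}, the clusters of a distribution with density $h$ on $\R^d$ are the connected components of the level sets $\{h\geq\rho\}$. As $\rho$ varies, they form the \emph{cluster tree}. A basic task is to estimate, from $n$ independent samples, the lowest level $\rs$ at which this tree splits. Since a bridge of tiny mass can change $\rs$ by a large amount, some regularity is needed, and two kinds have been proposed.

The first is smoothness. Wang, Lu, and Rinaldo \cite{WLR} estimate the split levels of $\alpha$-H\"older densities at the rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms. Their geometric assumption is the \emph{inner cone condition}, by which a level set fills a fixed fraction of each small ball centered in it.

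The second is purely geometric. Steinwart \cite{St15} and Steinwart, Sriperumbudur, and Thomann \cite{SST} assume \emph{thickness of order $\gamma$}: each point of a level set is within distance of order $\delta^\gamma$ of a $\delta$-ball contained in that set. If, moreover, the two components at level $\rs+\e$ are at least of order $\e^{1/\kappa}$ apart, they obtain the rate $n^{-\gamma\kappa/(2\gamma\kappa+d)}$, again up to logarithms. The gain can be large. For Lipschitz densities whose clusters do not touch, that is, for $\alpha=1$ and $\kappa=\infty$, the two rates are $n^{-1/(2+d)}$ and $n^{-1/2}$.

When these results are compared in \cite[Section 6]{SST}, the relation between the two geometric conditions is left open, and both are assumed. They look alike, as both put a lot of mass next to every point of a level set. One may therefore hope that the fast rates of \cite{SST} persist under the inner cone condition, or at least that this condition repairs some of the loss caused by $\gamma<1$. Our aim is to decide this question. We prove the following for all $d\geq2$:
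\begin{enumerate}
\item Thickness of order one implies the inner cone condition, but there is a $C^\infty$ density that satisfies the inner cone condition and is not thick of any order.

\item Suppose that H\"older smoothness, separation, the inner cone condition, and thickness of order $\gamma<1$ all hold, where $\gamma=0$ means that thickness is not assumed. Then no estimator improves on the better of the two rates above by more than a power of $\log n$. This is our main result. In the example $\alpha=1$, $\kappa=\infty$, trading thickness for the inner cone condition slows the best possible rate from $n^{-1/2}$ all the way to $n^{-1/(2+d)}$.

\item A power of $\log n$ can indeed be gained. For $\kappa>\alpha$, the inner cone condition allows the rate $(n\log^3n)^{-\alpha/(2\alpha+d)}$ without any thickness.
\end{enumerate}

Section \ref{sec:prelim} fixes the assumptions and contains \emph{i)}. The lower bound \emph{ii)} is stated and explained in Section \ref{sec:lower}, and the upper bounds follow in Section \ref{sec:upper}. Section \ref{sec:comp} relates our results and methods to earlier work. The proofs are collected in Section \ref{sec:proofs}.

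\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$ and $\lambda^d$ is the Lebesgue measure. Distances and closed balls $B(x,r)$ refer to the supremum norm; another norm would only change constants. For $A\subset\R^d$ we write
\[
A^{+\delta}:=\{x:d(x,A)\leq\delta\}\qquad\mbox{and}\qquad A^{-\delta}:=\R^d\setminus(\R^d\setminus A)^{+\delta}.
\]
Two points are \emph{$\tau$-connected} in $A$ if they are joined by a finite sequence in $A$ with steps shorter than $\tau$. The H\"older norm $\|h\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $m:=\lceil\alpha\rceil-1$ and of the $(\alpha-m)$-H\"older constants of those of order $m$.

Let $P$ be a distribution with continuous density $h$, and put $M_\rho:=\{h\geq\rho\}$. We express all constants in the assumptions by a single number $b\geq1$. The first assumption is smoothness of order $\alpha>0$.

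\begin{assumption}{H}
We have $\|h\|_{C^\alpha}\leq b$, and $h$ vanishes outside $[-b,b]^d$.
\end{assumption}

The second says that $P$ can be clustered with separation exponent $\kappa\in(0,\infty]$ in the sense of \cite{St15,SST}.

\begin{assumption}{M}
There is a $\rs\geq1/b$ such that $M_\rho$ is connected for $0<\rho<\rs$. For $\rs<\rho\leq\rss:=\rs+1/b$, the set $M_\rho$ has exactly two connected components. Both meet $M_{\rss}$, and their distance is at least $(\rho-\rs)^{1/\kappa}/b$.
\end{assumption}

The last two assumptions are the ones we wish to compare. The inner cone condition of \cite{WLR} is also known as standardness, see \cite{CF}.

\begin{assumption}{I}
For all $\rho\in(0,\rss]$, $x\in M_\rho$, and $r\in(0,1/b]$, we have $\lambda^d(B(x,r)\cap M_\rho)\geq r^d/b$.
\end{assumption}

Thickness of order $\gamma\in(0,1]$ asks for a whole ball instead of volume.

\begin{assumption}{T}
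For all $\rho\in(0,\rss]$, $x\in M_\rho$, and $\delta\in(0,1/b]$, we have $d(x,M_\rho^{-\delta})\leq b\,\delta^\gamma$.
\end{assumption}

Under Assumption I, the set $M_\rho$ is the support of the Lebesgue measure restricted to $\{h\geq\rho\}$, so it agrees with the density-independent level set used in \cite{St15,SST}.

\begin{definition}
For $\gamma\in(0,1]$, the class $\cP_b(\alpha,\gamma,\kappa)$ consists of all $P$ satisfying Assumptions H, M, I, and T. The class $\cP_b(\alpha,0,\kappa)$ consists of all $P$ satisfying Assumptions H, M, and I.
\end{definition}

These classes grow with $b$. On the level of geometry, Assumptions I and T are related as follows. The first part is elementary and included for completeness.

\begin{proposition}\label{prop:geom}
\begin{enumerate}
\item Assumption T with $\gamma=1$ implies Assumption I with a larger $b$.
\item There is a $P$ with compactly supported $C^\infty$ density that satisfies Assumption I and Assumption M with $\kappa=\infty$, but violates Assumption T for every $\gamma>0$ and every $b$.
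\end{enumerate}
\end{proposition}

By part \emph{i)}, Assumption I adds nothing if $\gamma=1$, and we therefore consider $\gamma<1$ from now on. Part \emph{ii)} shows that the analysis of \cite{SST} does not apply under Assumption I. It does not exclude that another algorithm achieves the same rates.

\section{A Lower Bound for Estimating the Split Level}\label{sec:lower}

Our main result excludes this. Estimators may be randomized and may know all parameters of the class. We use the convention $0\cdot\infty:=0$.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, $\alpha>0$, $\gamma\in[0,1)$, and $\kappa\in(0,\infty]$ be such that $s:=\max\{\alpha,\gamma\kappa\}$ is finite. Then there are a $b_0\geq1$ and a $\beta>0$, the latter depending only on $d$, such that for all $b\geq b_0$ we have
\[
\liminf_{n\to\infty}\ \inf_{\hat\rho}\ \sup_{P\in\cP_b(\alpha,\gamma,\kappa)}P^n\Bigl(|\hat\rho-\rs|\geq n^{-\frac{s}{2s+d}}(\log n)^{-\beta}\Bigr)\geq\frac12\,.
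\]
\end{theorem}

For $\gamma=0$, the bound does not depend on $\kappa$. Without thickness, separation of the clusters thus has no effect on the exponent, even if they are a fixed distance apart. Moreover, the geometric constants in our construction do not depend on $\alpha$. Letting $\alpha\to0$, we see that Assumptions M and I alone permit no polynomial rate at all. The bound is also local: the densities in the proof converge in $C^\alpha$ to one $C^\infty$ density that has $\gamma=1$ and $\kappa=\infty$.

Let us informally describe the proof. We start from two hills joined by a flat plateau, and compare this with the same landscape after a trench of depth $\e$ has been cut across the plateau. The split levels differ by $\e$. Assumption M forces the trench to be wide, so it is easily seen in the data. We hide it by digging small random holes into both landscapes, in such a way that the two random densities have nearly the same moments up to a high order.

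The usual moment matching priors would choose the depth of each small cell independently. This is not allowed here. Independent holes enclose islands, which violate Assumption M, and leave thin ridges, which violate Assumption I. Such defects are rare at each given place, but they do occur somewhere. Nor can we separate the holes by fixed walls, since averaging the data over the walls would reveal the trench. Our construction has three ingredients:
\begin{enumerate}
\item A family of hole shapes whose complements are connected and satisfy the inner cone condition uniformly, and in which holes can be enlarged and merged \emph{one cell at a time}.
\item A Markov inequality for polynomials on the resulting non-convex sets of admissible densities. It follows from the cell-by-cell growth.
\item An expansion that treats each lowered cell as an additional, signed seed of a sparse percolation process. It reduces the global matching problem to one finite-dimensional problem for each clump of seeds. These are solved by induction on the size of the clump.
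\end{enumerate}

\section{Upper Bounds and the Minimax Rate}\label{sec:upper}

The negative power of $\log n$ in Theorem \ref{thm:lower} is not an artifact of the proof, as the next result shows.

\begin{theorem}\label{thm:upper}
Let $0<\alpha<\kappa\leq\infty$ and $b\geq1$. Then there are a constant $c$ and estimators $\hat\rho_n$ such that, for all sufficiently large $n$,
\[
\sup_{P\in\cP_b(\alpha,0,\kappa)}P^n\Bigl(|\hat\rho_n-\rs|>c\,(n\log^3n)^{-\frac{\alpha}{2\alpha+d}}\Bigr)\leq\frac2n\,.
\]
\end{theorem}

This rate is faster than the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for estimating $h$ uniformly, and also faster than the rate $n^{-\alpha/(2\alpha+d)}$ for estimating a H\"older density at a point. The estimator uses that $\cosh\sqrt u$ is bounded for $u\leq0$ and grows for $u>0$. By Assumption I, the average of $\cosh\sqrt{(h-\rho)/\e}$ over a ball is therefore large as soon as $h-\rho$ is a large multiple of $\e$ at its center, while it is at most one if $h\leq\rho$ on the ball. Such averages can be estimated even if $\e$ is below the noise level of a kernel density estimator.

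Together with the known upper bounds, Theorem \ref{thm:lower} determines the minimax rate up to logarithms.

\begin{corollary}\label{cor:minimax}
In the situation of Theorem \ref{thm:lower} there is, for every $b\geq b_0$, a constant $c$ such that for all sufficiently large $n$ we have
\[
\frac13\,n^{-\frac{s}{2s+d}}(\log n)^{-\beta}\ \leq\ \inf_{\hat\rho}\sup_{P\in\cP_b(\alpha,\gamma,\kappa)}\E_{P^n}|\hat\rho-\rs|\ \leq\ c\Bigl(\frac{\log n}{n}\Bigr)^{\frac{s}{2s+d}}.
\]
The upper bound remains true if Assumption I is dropped.
\end{corollary}

Two points remain open. We do not know the exact power of the logarithm, and our $\beta$ is large. In addition, the condition $b\geq b_0$ means that the constant in the inner cone condition has to be sufficiently small, although it is independent of $n$.

\section{Comparisons}\label{sec:comp}

The upper bound in Corollary \ref{cor:minimax} is not new. Up to the form of the logarithm, it is due to \cite{WLR} for $s=\alpha$, and to \cite{St15} and \cite[Section 5]{SST} for $s=\gamma\kappa$. We include a short derivation only to make its uniformity over the class visible. The optimality of the second rate is left open in \cite{St15}. For $\gamma<1$, Theorem \ref{thm:lower} shows that its exponent is optimal, and that it stays optimal after adding both the inner cone condition and H\"older smoothness of any order $\alpha\leq\gamma\kappa$.

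The closest lower bounds we know are those for recovering the cluster tree in \cite{CDKL} and, for H\"older densities, in \cite{WLR}. They hide one small feature at an unknown place and apply Fano's inequality. The clusters in such examples are only as far apart as the feature is wide, so these bounds do not address what a large $\kappa$ is worth under Assumption I. For the same reason, they do not conflict with Theorem \ref{thm:upper}, which improves the rate of \cite{WLR} whenever $\kappa>\alpha$.

Our methods come from the estimation of non-smooth functionals. Moment matching by duality goes back to Lepski, Nemirovski, and Spokoiny \cite{LNS}, see also \cite{CL,HJM}. Particularly close is the work of Carpentier, Delattre, Roquain, and Verzelen \cite{CDRV}, who estimate the smallest mean in a Gaussian sequence when many coordinates attain it. They find a gain of $\log^{3/2}n$ by inverting tests built from Chebyshev polynomials. Theorem \ref{thm:upper} carries this idea over to level sets, and their lower bound is the analogue of ours for independent cells without geometric constraints. The new part of Theorem \ref{thm:lower} is the treatment of these constraints. For it we borrow the resummation over clumps from polymer expansions \cite[Chapter 5]{FV}, and the repeated merging of nearby defects from multiscale arguments such as \cite{Gacs}. Signed moment corrections are also turned into probability laws in \cite{AL}, for a problem of variance estimation.

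\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for inequalities that hold up to a constant independent of $n$ and of the density under consideration.

\subsection{Proofs for Section \ref{sec:prelim}}\label{sec:base}

We first describe the density that all our examples perturb. Let $Z:=\R\times(\R/\Z)^{d-1}$. There is a smooth embedding $\Theta$ of $\{y\in Z:|y_1|<5\}$ onto a bounded open subset of $\R^d$. Indeed, start with an interval, and in each step translate the image so that its last coordinate is positive and then revolve this coordinate around a circle. On $\{|y_1|\leq4\}$ the map $\Theta$ is bi-Lipschitz, and its Jacobian is bounded from above and below. Assumptions H, M, I, and T for functions supported in $\{|y_1|\leq3\}$ can thus be checked on $Z$, at the price of a fixed change of $b$.

Fix an even $C^\infty$ function $f:\R\to[0,3]$ that equals $1$ on $[0,1]$, increases strictly on $[1,2]$ to $f(2)=3$, decreases strictly on $[2,3]$, and vanishes on $[3,\infty)$. Define $u_0(\Theta(y)):=f(y_1)$, and $u_0:=0$ outside the image of $\Theta$. After dilating $\Theta$ we may assume $\int u_0=2$. Viewed on $Z$, the level sets of $u_0$ consist of one slab for levels in $(0,1]$, and of two slabs at distance at least $2$ for levels in $(1,2]$. The widths of all these slabs are bounded away from zero.

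\medskip
\begin{proofof}{Proposition \ref{prop:geom}}
\ada i Let $x\in M_\rho$, $r\leq1/b$, and $\delta:=r/(3b)$. There is a $y\in M_\rho^{-\delta}$ within distance $2b\delta$ of $x$, and then $B(y,\delta)\subset M_\rho\cap B(x,r)$.

\ada{ii} In this part, balls are Euclidean. Choose disjoint balls $W_j$ with radii $r_j\to0$ in a compact subset of the interior of $\{u_0=1\}$, and put $w_j:=e^{-1/r_j}$. In each $W_j$ choose a maximal family of disjoint balls $B(c,8w_j)$. For each center $c$, subtract from $u_0$ a smooth, radially non-increasing bump that is positive exactly on the interior of $B(c,w_j)$. If the heights of the bumps are small and tend to zero fast enough, the result $u$ is non-negative and $C^\infty$. The level sets above $1$ are unchanged. Those at levels in $(0,1]$ arise from the ones of $u_0$ by removing open balls with disjoint closures. They are decreasing intersections of compact connected sets, and hence connected. So $u/\int u$ satisfies Assumption M with $\kappa=\infty$.

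For Assumption I it suffices to consider a point $x$ of such a level set and a ball $B:=B(x,r)\subset\{u_0=1\}$. If $B$ meets a hole $B(c,w)$ with $7w\geq2r$, then $B\subset B(c,8w)$. It then meets no other hole, and at least half of it belongs to the level set. Otherwise $B(c,8w)\subset B(x,4r)$ for all holes that meet $B$, so these have total volume at most $2^{-d}\lambda^d(B)$.

Finally, for large $j$, maximality shows that each point within $r_j/2$ of the center of $W_j$ is within $16w_j$ of some $c$. Hence it is not in $\{u\geq1\}^{-16w_j}$. Since $\{u\geq1\}$ has a point within $w_j$ of the center of $W_j$, Assumption T would give $r_j=O(w_j^\gamma)$, which is false.
\end{proofof}

\subsection{Proofs for the Lower Bound in Section \ref{sec:lower}}

Throughout this subsection, $n$ is sufficiently large. Let $N$ be the smallest even integer with $N\geq n^{1/(2s+d)}$, and define
\begin{gather*}
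k:=\lceil\log n\rceil,\qquad q:=24d+2,\qquad R:=k^q,\qquad R':=108\,dkR,\qquad\ell:=\lfloor N^{1-\gamma}/4\rfloor,\\
z:=\tfrac1{20}(2R'+1)^{-2d},\qquad a:=N^{-s}z^{2^d+1},\qquad\e:=\frac{az}{32k^5}\,.
\end{gather*}
Here $a$ will be the largest depth of a hole and $\e$ the depth of the trench. The numbers $R$, $R'$, and $1/z$ grow like powers of $\log n$ that depend only on $d$, whereas $N$ and $\ell$ grow like powers of $n$. In particular, $\e/10\geq n^{-s/(2s+d)}(\log n)^{-\beta}$ for some $\beta=\beta(d)$.

We work on the lattice $\Lambda:=\Z\times(\Z/N\Z)^{d-1}$ with unit vectors $e_1,\dots,e_d$, supremum distance $|x-y|$, and $\ell_1$-distance $|x-y|_1$. We write $Q(x,r):=\{y\in\Lambda:|y-x|\leq r\}$, and connectivity in $\Lambda$ refers to steps $\pm e_i$. The \emph{trench} is
\[
T:=\{x\in\Lambda:|x_1|\leq\ell\}\,.
\]
For $\xi\subset T$, link two points of $\xi$ if their distance is at most $R'$. The components of this graph are the \emph{clumps} of $\xi$. A clump is \emph{small} if it has at most $k$ points, and \emph{large} otherwise.

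\subsubsection*{Holes}

A \emph{box} with center $c\in T$ and mass $m\in\{1,2,\dots\}$ is the cube $Q(c,m^q)$. A finite family of boxes is \emph{sparse} if the following holds for all $x\in\Lambda$ and integers $r\geq0$: the radii of the members that meet $Q(x,r)$, with one largest radius left out, sum to at most $r/(12d)$. In particular, two members of a sparse family have distance at least $12d$.

\begin{lemma}\label{lem:merge}
For every finite family of boxes there is a sparse family of the same total mass such that each new center is an old center and each old box is contained in a new box.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:merge}}
Suppose that sparseness fails for $Q(x,r)$. Let $m_1\geq m_2\geq\dots$ be the masses of the boxes meeting $Q(x,r)$, and let $c$ be the center of the first. Then $S:=\sum_{j\geq2}m_j^q>r/(12d)$. All these boxes lie in $Q(c,m_1^q+2r+2S)$, and
\[
m_1^q+2r+2S\leq m_1^q+qS\leq m_1^q+qm_1^{q-1}\sum_{j\geq2}m_j\leq\Bigl(\sum_{j\geq1}m_j\Bigr)^q.
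\]
Replace them by the box with center $c$ and mass $\sum_jm_j$. This reduces the number of boxes, so repeating the step leads to a sparse family.
\end{proofof}

A \emph{core} of a box $B$ with center $c$ is a set $S\subset B$ such that $|y-c|_1\leq|x-c|_1$ for all $y\in S$ and $x\in B\setminus S$. Both $\emptyset$ and $B$ are cores. We will fill boxes through their cores. The front of a growing core is diagonal, and so it leaves no thin channel when it runs into an older box.

\begin{definition}
Let $C\subset T$ with $|C|\leq k$. A \emph{$C$-family} is a sparse family with centers in $C$ and total mass at most $|C|$. A \emph{$C$-hole} is a set
\[
\bigcup_{B\in\cB}B\ \cup\bigcup_{B'\in\cB'}S_{B'}\,,
\]
where $\cB$ and $\cB'$ are $C$-families, each member of $\cB$ lies in a member of $\cB'$, and $S_{B'}$ is a core of $B'$. A \emph{perforation} is a union of $C$-holes, one for each small clump $C$ of some $\zeta\subset T$.
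\end{definition}

The radii in a $C$-family sum to at most $R$. Hence each $C$-hole lies within distance $R$ of $C$.

\begin{lemma}\label{lem:holes}
Let $H$ be a perforation and $x\in\Lambda\setminus H$. Then we have:
\begin{enumerate}
\item If $\pm x_1>\ell$, then $x\pm e_1\notin H$.
\item The set $\Lambda\setminus H$ is connected.
\item For all integers $1\leq r\leq N/4$, the set $Q(x,r)\setminus H$ has at least $\frac12(r/(2d))^d$ points. If $x\notin T$, the same is true for $Q(x,r)\setminus(H\cup T)$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:holes}}
Let $\cB$ and $\cB'$ now denote the unions of the respective families over all small clumps. Within $\cB$ and within $\cB'$, distinct boxes still have distance at least $12d$.

\ada i Let $x_1>\ell$. Since all centers lie in $T$, each box that contains $x+e_1$ also contains $x$, and $x$ is strictly closer to its center in $\ell_1$-distance. Thus $x+e_1\in H$ would imply $x\in H$. The other case is symmetric.

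\ada{ii} Suppose that $x$ lies in a box $B'\in\cB'$ with center $c'$. Choose signs such that the two points $x\pm e_1$ and $x\pm e_2$ have larger $\ell_1$-distance from $c'$ than $x$. Neither lies in $S_{B'}$ or in another box of $\cB'$. If both were covered by $\cB$, they would lie in the same box, and this box, being a product set, would contain $x$. So one of them is outside $H$. Repeating this step we leave $B'$ and arrive in $\Lambda\setminus\bigcup\cB'$. This set is disjoint from $H$. It is also connected, since a path through a box $Q(c,r)\in\cB'$ can be rerouted along the shell $Q(c,r+1)\setminus Q(c,r)$, which is connected for $d\geq2$ and meets no box of $\cB'$.

\ada{iii} We first claim that in each of $\cB$ and $\cB'$ we can single out at most one box such that the remaining boxes of that family cover at most $(r/(4d))^d$ points of $Q(x,r)$.

If $r\leq R'/4$, the boxes meeting $Q(x,r)$ belong to one clump, and we single out a largest one. If $r_j$ are the radii of the others, sparseness gives $\sum_j(2r_j+1)^d\leq(3\sum_jr_j)^d\leq(r/(4d))^d$. If $r>R'/4$, we single out nothing. The boxes meeting $Q(x,r)$ have their centers in $Q(x,2r)$. This cube is covered by at most $(9r/R')^d$ sets of diameter at most $R'$, and each of them contains at most $k$ points of small clumps. So at most $k(9r/R')^d(3R)^d\leq(r/(4d))^d$ points are covered. This proves the claim.

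Let $B\in\cB$ and $B'\in\cB'$ be the boxes singled out, and let $c'$ be the center of $B'$. Conditions below that refer to an absent box are void. These boxes lie within distance $R'$ of $x$, so periodicity plays no role for them. Put $O:=B$ if $x\in B'$, and $O:=B'$ otherwise. Apart from the remaining boxes, $H\cap Q(x,r)$ is contained in $O\cup S_{B'}$ in the first case, and in $O$ in the second, because $H\subset\bigcup\cB'$.

Since $x\notin O$, there is a $v'\in\{\pm e_1,\dots,\pm e_d\}$ such that $\langle x-y,v'\rangle>0$ for all $y\in O$. Choose a $v\in\{\pm e_1,\dots,\pm e_d\}$ with $v\neq-v'$ and $\langle x-c',v\rangle\geq0$, which is possible as $d\geq2$. If $\pm x_1>\ell$, we take $v=\pm e_1$. This is allowed because all centers lie in $T$. Now consider
\[
\Gamma:=\bigl\{x+u:\ u\in\Z^d,\ |u|\leq r,\ 2\langle u,v\rangle>|u|_1,\ \langle u,v'\rangle\geq0\bigr\}.
\]
This set misses $O$, and it misses $T$ if $x\notin T$. Its points satisfy
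\[
|x+u-c'|_1\geq|x-c'|_1+\langle u,v\rangle-\bigl(|u|_1-\langle u,v\rangle\bigr)>|x-c'|_1\,,
\]
so it also misses $S_{B'}$ if $x\in B'$. To count $\Gamma$, let $\langle u,v\rangle$ range over $(r/2,r]$, and let the other coordinates of $u$ have suitable fixed signs and modulus at most $r/(2d)$. This gives $|\Gamma|\geq(r/(2d))^d$. The remaining boxes cover at most $2(r/(4d))^d\leq\frac12(r/(2d))^d$ of these points.
\end{proofof}

\subsubsection*{Admissible fields and a Markov inequality}

Let $E$ be the finite-dimensional space of all functions $\Lambda\to\R$ that vanish for $|x_1|>\ell+R$. We call its elements \emph{fields}.

\begin{definition}
Let $C\subset T$ with $|C|\leq k$. A \emph{$C$-chain} is a sequence $\emptyset=H_0\subset H_1\subset\dots\subset H_J$ of $C$-holes such that each step adds one point, $C\subset H_J$, and $H_J$ is the union of a $C$-family. We define
\[
\cA_C:=\bigcup_{C\text{-chains}}\operatorname{conv}\{-a\one_{H_0},\dots,-a\one_{H_J}\}\subset E\,.
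\]
\end{definition}

Thus $\omega\in\cA_C$ if and only if, for some $C$-chain, $\omega$ takes values in $[-a,0]$, vanishes outside $H_J$, and is non-decreasing in the order in which the chain adds points. In this case $\{\omega<t\}$ is a $C$-hole for every $t\leq0$. The set $\cA_C$ is a finite union of simplices and hence compact. For a polynomial $p$ on $E$ we write $\|p\|_C:=\max_{\cA_C}|p|$, and $\partial_xp$ for its derivative in direction $\one_{\{x\}}$.

\begin{lemma}\label{lem:markov}
Let $C\subset T$ with $|C|\leq k$. Then we have:
\begin{enumerate}
\item If $\xi\subset C$ has the clumps $C_1,\dots,C_m$, and $\omega_i\in\cA_{C_i}$, then $\omega_1+\dots+\omega_m\in\cA_C$. In particular, $0\in\cA_C$.
\item If $x\in C$ and $p$ has degree at most $k^2$, then $\|\partial_xp\|_C\leq4k^4a^{-1}\|p\|_C$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:markov}}
\ada i A union of $C_i$-families, one for each $i$, is sparse. Indeed, if $Q(x,r)$ meets boxes of two of them, then $2r\geq R'-2R\geq24dR$, while all radii together sum to at most $R$. Consequently, a union of $C_i$-holes is a $C$-hole.

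Take a chain for each $\omega_i$. Their final sets are disjoint. Interleave the chains, keeping the order within each, so that $\omega:=\sum_i\omega_i$ is non-decreasing along the combined order. This gives a sequence of $C$-holes that ends in the union of a sparse family $\cB$, which covers $\xi$ and has mass at most $|\xi|$. Add to $\cB$ a box of mass one at each point of $C\setminus\xi$, and apply Lemma \ref{lem:merge}. We obtain a $C$-family $\cB'$ that covers $C$ and whose boxes contain those of $\cB$. Now go through the boxes of $\cB'$, and in each add the missing points in the order of their $\ell_1$-distance from its center. All intermediate sets are $C$-holes, and $\omega$ vanishes at the added points. Hence $\omega\in\cA_C$.

\ada{ii} Let $\omega\in\cA_C$ lie in the simplex with vertices $v_j:=-a\one_{H_j}$. Markov's inequality states that a univariate polynomial $\varphi$ of degree at most $m$ satisfies $|\varphi'(0)|\leq2m^2\max_{[0,1]}|\varphi|$. On the segment from $\omega$ to $v_j$ it gives $|\langle\nabla p(\omega),v_j-\omega\rangle|\leq2k^4\|p\|_C$. Since $x\in H_J$, there is a $j$ with $a\one_{\{x\}}=(v_{j-1}-\omega)-(v_j-\omega)$, and the assertion follows.
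\end{proofof}

\subsubsection*{From fields to densities}

Fix an even $C^\infty$ function $\chi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,1/4]$, vanishes on $[3/4,\infty)$, and satisfies $\chi(t)+\chi(1-t)=1$ on $[0,1]$. For $g\in E$ with $\|g\|_\infty\leq1/2$ and $y\in Z$ we define
\[
G_g(y):=\sum_{x\in\Lambda}g(x)\prod_{i=1}^d\chi(Ny_i-x_i)\,,\qquad u_g:=u_0+G_g\circ\Theta^{-1}\,,\qquad h_g:=\frac{u_g}{\int u_g}\,.
\]
Here $Ny_i-x_i$ is reduced modulo $N$ to $[-N/2,N/2)$ for $i\geq2$, and $u_g:=0$ outside the image of $\Theta$. Note that $G_g$ vanishes for $|y_1|\geq N^{-\gamma}/3$, so that only the plateau $\{u_0=1\}$ is changed.

For $\iota\in\{0,1\}$ we say that $g$ is \emph{of type $\iota$} if
\[
g=\omega-\iota\e\one_T\,,\qquad\omega=\sum_C\omega_C\,,
\]
where $C$ runs over the small clumps of some $\zeta\subset T$ and $\omega_C\in\cA_C$. To control the level sets of $G_g$ below the lattice scale, we need the following observation.

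\begin{lemma}\label{lem:monotone}
For each $j\geq1$ there is a $c_j>0$ with the following property. If $G:[-1,1]^j\to\R$ is monotone on every axis-parallel segment, then $\{G\geq G(0)\}$ contains a cube of radius $c_j$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:monotone}}
The case $j=1$ is clear. For $j>1$, induction gives a cube $W\subset[-1,1]^{j-1}$ of radius $c_{j-1}$ with $G(y,0)\geq G(0)$ for all $y\in W$. Color each $y\in W$ by a sign $\sigma$ with $G(y,\sigma)\geq G(y,0)$. By the product Ramsey theorem \cite{GRS}, there is an $m$ depending only on $j$ such that every two-coloring of $\{1,\dots,m\}^{j-1}$ is constant on a product of two-element sets. Apply this to a regular grid in $W$. We obtain a rectangle $W'\subset W$ with sides at least $2c_{j-1}/m$ whose vertices have the same color $\sigma$. Then $G\geq G(0)$ at all vertices of $W'\times\operatorname{conv}\{0,\sigma\}$, and by monotonicity on this whole rectangle.
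\end{proofof}

\begin{lemma}\label{lem:member}
There is a $b_0$ independent of $n$ such that, for all $g$ of type $\iota\in\{0,1\}$, the distribution with density $h_g$ belongs to $\cP_{b_0}(\alpha,\gamma,\kappa)$ and has the split level $(1-\iota\e)/\int u_g$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:member}}
We have $\|g\|_\infty\leq2a$, and hence $\|G_g\|_{C^\alpha}\lesssim aN^\alpha\to0$ by $s\geq\alpha$. This gives Assumption H and $\int u_g\to2$, uniformly in $g$. It remains to examine the level sets of $f(y_1)+G_g(y)$ on $Z$ at levels in $(0,2]$. Above the level $1$ they are the pairs of slabs from Section \ref{sec:base}. So we consider a level $1+t$ with $t\in(-1,0]$, and write
\[
V_t:=\{g\geq t\}\subset\Lambda\,,\qquad U_t:=\{G_g\geq t\}\subset Z\,.
\]
The level set equals $U_t\cap\{|y_1|\leq y_t\}$ for some $y_t\in(2,3)$. Since $U_t$ contains $\{|y_1|\geq1/3\}$, this truncation does not affect connectivity. Moreover, points with $|y_1|>1$ lie in a slab of width one inside the level set. It therefore suffices to verify the assumptions for $U_t$.

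\emph{The lattice sets.} For $t'\leq0$, the set $H(t'):=\{\omega<t'\}$ is a perforation. Outside $T$, the set $V_t$ agrees with $\Lambda\setminus H(t)$. By part \emph{i)} of Lemma \ref{lem:holes}, each point of $V_t\setminus T$ is thus joined in $V_t$ to one of the two connected sets $\{\pm x_1>\ell+R\}$. If $t>-\iota\e$, then $V_t\cap T=\emptyset$, and $V_t$ has exactly two components. If $t\leq-\iota\e$, then $V_t$ contains $\Lambda\setminus H(t+\iota\e)$ and agrees with it on $T$. In this case $V_t$ is connected by part \emph{ii)}. Finally, part \emph{iii)}, applied to $H(t)$ if $x\notin T$ and to $H(t+\iota\e)$ if $x\in T$, gives
\begin{equation}\label{eq:count}
|Q(x,r)\cap V_t|\geq\tfrac12(r/(2d))^d\,,\qquad x\in V_t,\ r\in\{1,\dots,\lfloor N/4\rfloor\}.
\end{equation}

\emph{Assumption M.} The function $G_g$ equals $g(x)$ on $B(x/N,1/(4N))$. Along each axis-parallel line it is monotone on the intervals $[(j-\frac14)/N,(j+\frac54)/N]$, $j\in\Z$. Moving one coordinate at a time, we can therefore join each $y\in U_t$ within $U_t$ to a point $x/N$ with $x\in V_t$ and $d(y,x/N)\leq1/N$. In addition, neighbors in $V_t$ give segments in $U_t$. So $U_t$ is connected for $t\leq-\iota\e$. For $t>-\iota\e$ it misses $\{|y_1|\leq\ell/N\}$ and has exactly two components, one containing each hill. Their distance is at least
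\[
2\ell/N\geq N^{-\gamma}/4\geq\e^{1/\kappa}/4\,,
\]
because $\e\leq N^{-s}$ and $s\geq\gamma\kappa$. As the level $1+t$ exceeds $1-\iota\e$ by at most $\e$, Assumption M follows, with the stated split level.

\emph{Assumption I.} Let $y\in U_t$. By the monotonicity just noted and Lemma \ref{lem:monotone},
\begin{equation}\label{eq:cork}
U_t\cap B(y,r)\ \mbox{ contains a ball of radius }c_dr\,,\qquad0<r\leq1/(4N).
\end{equation}
For $r\leq4/N$ we apply \eqref{eq:cork} to $r/16$. For $4/N<r\leq1/4$ we take the point $x\in V_t$ found above and put $r_0:=\lfloor Nr/2\rfloor\geq Nr/4$. The balls $B(x'/N,1/(4N))$ with $x'\in Q(x,r_0)\cap V_t$ are disjoint and lie in $U_t\cap B(y,r)$. By \eqref{eq:count}, their total volume is at least $\frac12(r/(16d))^d$.

\emph{Assumption T.} Let $\gamma>0$. For $\delta\leq c_d/(4N)$, \eqref{eq:cork} gives a $\delta$-ball in $U_t$ within distance $\delta/c_d$ of $y$. For larger $\delta\leq1/4$ we have $N^{-\gamma}\lesssim\delta^\gamma$, and moving $y$ by at most $N^{-\gamma}/3+\delta$ in the first coordinate leads to the center of a $\delta$-ball on which $G_g=0$.
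\end{proofof}

\subsubsection*{The priors}

All measures on $E$ below are finitely supported, and products of measures are convolutions. We write $\tau_g$ for the Dirac measure at $g$, and for $S\subset T$ we define the signed measure
\[
\Delta_S:=\prod_{x\in S}\bigl(\tau_{-\e\one_{\{x\}}}-\tau_0\bigr)\,.
\]
We will choose probability measures $\mu_C$ and $\nu_C$ for each set $C\subset T$ that forms a single clump. For large $C$ we take $\mu_C:=\nu_C:=\tau_0$. For $\xi\subset T$, let $\mu^\xi$ and $\nu^\xi$ be the products of the $\mu_C$ and of the $\nu_C$ over the clumps of $\xi$. Finally, for every clump $C$ we put
\begin{equation}\label{eq:tilde}
\tilde\mu_C:=\sum_{\xi\subset C}z^{-|C\setminus\xi|}\,\mu^\xi\,\tau_{-\e\one_\xi}\,\Delta_{C\setminus\xi}\,.
\end{equation}

\begin{lemma}\label{lem:match}
The measures $\mu_C$ and $\nu_C$ for the small clumps can be chosen such that both are concentrated on $\cA_C$ and $\int p\,d\tilde\mu_C=\int p\,d\nu_C$ for all polynomials $p$ on $E$ of degree at most $k^2$.
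\end{lemma}

\begin{proofof}{Lemma \ref{lem:match}}
We use induction on $|C|$. Write $\tilde\mu_C=\mu_C\,\tau_{-\e\one_C}+\sigma$, where $\sigma$ collects the terms with $\xi\neq C$. The measure $\sigma$ involves only smaller clumps, so it is already determined, and its total mass is zero.

As $\mu_C$ and $\nu_C$ range over the probability measures on $\cA_C$, the moment vectors of $\tilde\mu_C$ and $\nu_C$ up to degree $k^2$ range over two compact convex subsets of a finite-dimensional space. Suppose that these are disjoint. Then there is a polynomial $p$ of degree at most $k^2$ with
\begin{equation}\label{eq:sep}
\min_{\omega\in\cA_C}p(\omega-\e\one_C)+\int p\,d\sigma>\max_{\cA_C}p\,.
\end{equation}
After adding a constant to $p$, we may assume $\max_{\cA_C}p=-\min_{\cA_C}p=\|p\|_C$.

Let $\nabla_xp:=p(\,\cdot-\e\one_{\{x\}})-p$. By Taylor's formula and repeated use of part \emph{ii)} of Lemma \ref{lem:markov}, all $x\in C$ and all polynomials $p'$ of degree at most $k^2$ satisfy
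\[
\|\nabla_xp'\|_C\leq\theta\|p'\|_C\,,\qquad\mbox{where }\theta:=e^{4k^4\e/a}-1\leq\frac z{4k}\,.
\]
Since $p(\,\cdot-\e\one_C)=\prod_{x\in C}(1+\nabla_x)p$, this function differs from $p$ on $\cA_C$ by at most $((1+\theta)^{|C|}-1)\|p\|_C$. Moreover, $\mu^\xi$ is concentrated on $\cA_C$ by part \emph{i)} of Lemma \ref{lem:markov}, and therefore
\begin{align*}
\Bigl|\int p\,d\sigma\Bigr|&\leq\sum_{\xi\subsetneq C}z^{-|C\setminus\xi|}\Bigl\|\prod_{x\in\xi}(1+\nabla_x)\prod_{x\in C\setminus\xi}\nabla_x\,p\Bigr\|_C\\
&\leq\bigl((1+\theta+\theta/z)^{|C|}-(1+\theta)^{|C|}\bigr)\|p\|_C\,.
\end{align*}
The two errors add up to at most $(e^{2k\theta/z}-1)\|p\|_C\leq\|p\|_C$. Thus the left side of \eqref{eq:sep} is at most zero, while the right side is non-negative. This is a contradiction.
\end{proofof}

Let $W(\xi):=z^{|\xi|}(1+z)^{-|T|}$ be the law of a random subset of $T$ that contains each point independently with probability $z/(1+z)$. Our priors are
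\[
\pi_0:=\sum_{\zeta\subset T}W(\zeta)\,\nu^\zeta\qquad\mbox{and}\qquad\pi_1:=\sum_{\xi\subset T}W(\xi)\,\mu^\xi\,\tau_{-\e\one_T}\,.
\]
Each $\pi_\iota$ is a probability measure concentrated on the fields of type $\iota$. To compare them, we expand $\tau_{-\e\one_T}=\tau_{-\e\one_\xi}\sum_{S\subset T\setminus\xi}\Delta_S$ and collect terms according to $\zeta:=\xi\cup S$. This gives
\begin{equation}\label{eq:resum}
\pi_1=\sum_{\zeta\subset T}W(\zeta)\sum_{\xi\subset\zeta}z^{-|\zeta\setminus\xi|}\,\mu^\xi\,\tau_{-\e\one_\xi}\,\Delta_{\zeta\setminus\xi}=\sum_{\zeta\subset T}W(\zeta)\prod_{C\text{ clump of }\zeta}\tilde\mu_C\,.
\end{equation}
The last step uses that the clumps of $\xi$ are exactly the clumps of the sets $\xi\cap C$.

Let $\Q_g$ be the law of the Poisson process with intensity $nu_g$. We write $\cL(g):=d\Q_g/d\Q_0$, and $\cL(\sigma):=\int\cL(g)\,d\sigma(g)$ for signed measures $\sigma$. The norms in the next lemma and its proof are those of $L_1(\Q_0)$ and $L_2(\Q_0)$.

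\begin{lemma}\label{lem:tv}
We have $\|\cL(\pi_1)-\cL(\pi_0)\|_1\to0$ for $n\to\infty$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:tv}}
Put $\phi_g:=u_g-u_0$. Since $u_0=1$ on the support of $\phi_g$, we have $\cL(g)=e^{-n\int\phi_g}\prod_X(1+\phi_g(X))$, where $X$ runs over the points of the process. Consequently,
\begin{equation}\label{eq:gram}
\E_{\Q_0}\cL(g)\cL(g')=e^{[g,g']}\,,\qquad\mbox{where }[g,g']:=n\int\phi_g\phi_{g'}\,,
\end{equation}
and $nN^{-d}\leq N^{2s}$ gives $[g,g]\lesssim N^{2s}\|g\|_\infty^2\,|\{g\neq0\}|$. If several fields have supports at mutual distance at least $2$, the functions $\phi_g$ have disjoint supports. The likelihood ratio of their sum is then the product of their likelihood ratios, and the factors are independent.

Let $\eta_C:=\|\cL(\tilde\mu_C)-\cL(\nu_C)\|_1$. The fields charged by $\tilde\mu_C$ or $\nu_C$ are bounded by $2a$ and supported within distance $R$ of $C$. We insert $\tilde\mu_C=\nu_C+(\tilde\mu_C-\nu_C)$ into \eqref{eq:resum}, expand, and use independence and $\|\cL(\nu_C)\|_1=1$. This yields
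\begin{equation}\label{eq:tv}
\|\cL(\pi_1)-\cL(\pi_0)\|_1\leq\sum_\zeta W(\zeta)\prod_{C\text{ clump of }\zeta}(1+\eta_C)-1\leq\prod_C\bigl(1+z^{|C|}\eta_C\bigr)-1\,,
\end{equation}
where the last product is over all sets that form a single clump. The second inequality holds because given disjoint sets $C_1,\dots,C_m$ are all contained in $\zeta$ with probability at most $\prod_iz^{|C_i|}$.

\emph{Small clumps.} The measure $\sigma:=\tilde\mu_C-\nu_C$ has total variation at most $1+(1+2/z)^k\leq(4/z)^k$. The fields it charges satisfy $[g,g]\lesssim N^{2s}a^2k(3R)^d\to0$, so $|[g,g']|\leq1$ for any two of them. By Lemma \ref{lem:match}, $\sigma$ annihilates $g\mapsto[g,g']^j$ for $j\leq k^2$. Hence \eqref{eq:gram} gives
\[
\eta_C^2\leq\|\cL(\sigma)\|_2^2=\sum_{j>k^2}\frac1{j!}\iint[g,g']^j\,d\sigma(g)\,d\sigma(g')\leq\frac{(4/z)^{2k}}{(k^2)!}\leq n^{-4}\,,
\]
where we used $\log(1/z)\lesssim\log k$.

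\emph{Large clumps.} Let $\|g\|_\infty\leq2a$ and $x\in T$. The variable $Y_x:=\cL(g-\e\one_{\{x\}})/\cL(g)-1$ satisfies
\[
\E_{\Q_g}Y_x^2=\exp\Bigl(n\int\phi_{\e\one_{\{x\}}}^2/u_g\Bigr)-1\lesssim N^{2s}\e^2\leq z^{2(2^d+1)}\,,
\]
and thus $\E_{\Q_g}|Y_x|\leq(z/2)^{2^d}$. Suppose that the points of $S'\subset T$ have mutual distance at least $2$. Then $\cL(\tau_g\Delta_{S'})=\cL(g)\prod_{x\in S'}Y_x$, and the $Y_x$ are independent under $\Q_g$. So $\|\cL(\tau_g\Delta_{S'})\|_1\leq(z/2)^{2^d|S'|}$. Since $N$ is even, each $S\subset T$ contains such an $S'$ with $|S'|\geq2^{-d}|S|$, namely its largest class of points with equal coordinate parities. We apply this to $S:=C\setminus\xi$ in \eqref{eq:tilde}, and expand $\Delta_{S\setminus S'}$ into at most $2^{|S|}$ signed Dirac measures. Each summand of \eqref{eq:tilde} then contributes at most $z^{-|S|}2^{|S|}(z/2)^{|S|}=1$ to $\|\cL(\tilde\mu_C)\|_1$. Therefore $\eta_C\leq2^{|C|}+1\leq2^{|C|+1}$.

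\emph{Summation.} By traversing a spanning tree, we see that a clump with $m$ points is the range of a walk with $2(m-1)$ steps of length at most $R'$. There are thus at most $|T|(2R'+1)^{2dm}=|T|(20z)^{-m}$ such clumps. Since $|T|\leq N^d\leq n$ and $k\geq\log n$, we obtain
\[
\sum_Cz^{|C|}\eta_C\leq n\Bigl(n^{-2}\sum_{m\leq k}20^{-m}+2\sum_{m>k}10^{-m}\Bigr)\to0\,.
\]
The assertion now follows from \eqref{eq:tv}.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
Let $\hat\rho$ be an estimator based on $n$ samples, and let $p_n$ be the supremum of $P^n(|\hat\rho-\rs|\geq\e/10)$ over $\cP_b(\alpha,\gamma,\kappa)$. Suppose that we observe a process with law $\Q_g$, where $g$ is of type $\iota$, and let $m$ be its number of points. Since $\int u_g\to2$ and $\e\sqrt n\to\infty$, the event
\[
m\geq n\qquad\mbox{and}\qquad\Bigl|\frac mn-\int u_g\Bigr|\leq\frac\e{10}
\]
has probability $1-o(1)$, uniformly in $g$. Given $m\geq n$, a random selection of $n$ of the points is an i.i.d.\ sample from $h_g$, and we apply $\hat\rho$ to it. By Lemma \ref{lem:member}, with probability at least $1-p_n-o(1)$ we have
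\[
\Bigl|\frac mn\hat\rho-(1-\iota\e)\Bigr|\leq\frac mn|\hat\rho-\rs|+\rs\Bigl|\frac mn-\int u_g\Bigr|\leq\frac{3\e}{10}+\frac\e{10}<\frac\e2\,.
\]
Comparing $m\hat\rho/n$ with $1-\e/2$ thus gives a test between the mixtures $\int\Q_g\,d\pi_0(g)$ and $\int\Q_g\,d\pi_1(g)$ whose two error probabilities sum to at most $2p_n+o(1)$. By Lemma \ref{lem:tv}, this sum is at least $1-o(1)$ for every test. Hence $p_n\geq1/2-o(1)$, uniformly in $\hat\rho$.
\end{proofof}

\subsection{Proofs for Section \ref{sec:upper}}

We begin with a simplified form of the generic algorithm of \cite{St15,SST}, which turns level set estimates into an estimate of $\rs$.

\begin{lemma}\label{lem:generic}
Let Assumption M hold, and let $\e,r>0$ satisfy $4\e\leq1/b$ and $4r\leq\e^{1/\kappa}/b$. Let $L_1,L_2,\dots$ be sets with
\begin{equation}\label{eq:incl}
M_{(j+1)\e}\subset L_j\subset M_{j\e}^{+r}\qquad\mbox{whenever }(j+1)\e\leq\rss.
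\end{equation}
Let $\hat\jmath$ be the smallest $j$ for which $L_{j+1}$ has two points that are not $2r$-connected in $L_j\cup L_{j+1}$. Then $\hat\jmath$ exists and $|\hat\jmath\e-\rs|\leq2\e$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:generic}}
If $(j+1)\e<\rs$, then $M_{(j+1)\e}$ is a connected subset of $L_j$, and each point of $L_{j+1}$ is within distance $r$ of it. So $j$ does not qualify. If $j\e\in[\rs+\e,\rs+2\e]$, then $L_j\cup L_{j+1}$ lies in the $r$-tubes of the two components of $M_{j\e}$, and these tubes have distance at least $2r$. Since $L_{j+1}\supset M_{\rss}$ meets both, $j$ qualifies.
\end{proofof}

Next, consider the entire function $F(u):=\sum_{j\geq0}u^j/(2j)!$. It equals $\cosh\sqrt u$ for $u\geq0$ and $\cos\sqrt{-u}$ for $u\leq0$.

\begin{lemma}\label{lem:unbiased}
Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, let $\varphi$ be bounded and measurable, and let $u_*\in\R$. Put $u:=\int\varphi\,d\mu-u_*$ and $v:=\int\varphi^2d\mu$. Then there is a real statistic $\hat F$, depending only on $\varphi$, $u_*$, and the points of $\Pi$ in $\{\varphi\neq0\}$, such that
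\[
\E\hat F=F(u)\qquad\mbox{and}\qquad\E\hat F^2\leq\exp(3v^{1/3})\max\{1,F(u)\}^2\,.
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:unbiased}}
For $t\in\mathbb C$ let $Y(t):=e^{-tu_*}\prod_{X\in\Pi}(1+t\varphi(X))$. The generating functional of the Poisson process gives $\E Y(t)=e^{tu}$ and $\E Y(t)Y(t')=e^{(t+t')u+tt'v}$. For entire $\psi$ define
\[
I(\psi):=\sum_{j\geq0}\frac{\psi^{(j)}(0)}{(2j)!}=\frac1{2\pi i}\oint_{|t|=1}\psi(t)\sum_{j\geq0}\frac{j!}{(2j)!}\,t^{-j-1}\,dt\,,
\]
and put $\hat F:=I(Y)$. We have $I(t\mapsto t^je^{tu})=F^{(j)}(u)$, and $\sup_{|t|=1}|Y(t)|$ has all moments. Fubini's theorem therefore yields
\[
\E\hat F=F(u)\qquad\mbox{and}\qquad\E\hat F^2=\sum_{j\geq0}\frac{v^j}{j!}F^{(j)}(u)^2\,.
\]
For $j\geq1$, a comparison of Taylor coefficients shows $F^{(j)}(u)=\frac{j!}{(2j)!}\E F(\vartheta_ju)$, where $\vartheta_j$ has the $\mathrm{Beta}(1/2,j)$ distribution. With $(2j)!\geq j!^2$ we obtain $|F^{(j)}(u)|\leq\max\{1,F(u)\}/j!$. It remains to note that $\sum_jv^j/j!^3\leq(\sum_jv^{j/3}/j!)^3$.
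\end{proofof}

We also use the standard bound for kernel density estimators with kernels of higher order, see \cite[Section 3]{WLR}. It provides an estimator $\tilde h$ and an $\eta\asymp(\log n/n)^{\alpha/(2\alpha+d)}$, depending only on $n$, $\alpha$, $b$, and $d$, such that under Assumption H
\begin{equation}\label{eq:sup}
P^n\bigl(\|\tilde h-h\|_\infty\leq\eta\bigr)\geq1-1/n\,.
\end{equation}

\begin{proofof}{Theorem \ref{thm:upper}}
We draw a Poisson variable with mean $n/2$ and keep that many samples. Up to an event of exponentially small probability, this gives a Poisson process $\Pi$ with intensity $nh/2$. Fix a $\varsigma\in(\alpha/\kappa,1)$ and define
\[
w:=(n\log^3n)^{-1/(2\alpha+d)}\,,\qquad r':=w^{(1+\varsigma)/2}\,,\qquad r:=w^\varsigma\,,\qquad\epsilon:=c_0w^\alpha\,,
\]
where $c_0$ is a large constant. Then $r'/w$ and $r/r'$ grow like powers of $n$. Let $K$ be a bounded kernel supported in $B(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$, and let $K_w:=w^{-d}K(\cdot/w)$. For large $c_0$ we have $\|K_w*h-h\|_\infty\leq\epsilon$. Finally, put $p:=4^{-d}/(2b)$, choose $\bar u>0$ with $pF(\bar u)\geq4$, and let $\e:=(\bar u+2)\epsilon$.

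\emph{A local test.} Fix a level $\rho>0$ and write $u(y):=(K_w*h(y)-\rho-\epsilon)/\epsilon$. Then $u\leq0$ outside $M_\rho$, and $u\geq\bar u$ on $M_{\rho+\e}$. Lemma \ref{lem:unbiased} with $\varphi:=2K_w(y-\cdot)/(n\epsilon)$ gives an unbiased estimator $\hat F(y)$ of $F(u(y))$. Here
\[
v\leq\frac{2b\|K\|_2^2}{nw^d\epsilon^2}=\frac{2b\|K\|_2^2}{c_0^2}\log^3n\,,
\]
so we can fix $c_0$ such that $\exp(3v^{1/3})\leq(r'/w)^{d/2}$.

Divide $\R^d$ into a grid of cubes $W$ of side $r'$. Let $S_W$ be the average of $\hat F(y)$ over $y\in W$, and \emph{mark} $W$ if $S_W\geq2$. Suppose that $h\leq\rho+2\eta$ on $W$. Then $u\lesssim(\log n)^{4\alpha/(2\alpha+d)}=o(\log^2n)$ on $W$, and thus $F(u)\leq n^{o(1)}$. Since $\hat F(y)$ and $\hat F(y')$ are independent for $\|y-y'\|>2w$, we get
\[
\operatorname{Var}S_W\leq(4w/r')^d\,(r'/w)^{d/2}\,n^{o(1)}\to0\,.
\]
Call $W$ \emph{empty} if it misses $M_\rho$. Call it \emph{full} if $h\leq\rho+2\eta$ on $W$ and $M_{\rho+\e}$ fills at least a fraction $p$ of $W$. Then $\E S_W\leq1$ for empty cubes, and $\E S_W\geq pF(\bar u)-1\geq3$ for full ones. We say that $W$ \emph{errs} if it is empty and marked, or full and not marked. By Chebyshev's inequality, each cube errs with probability at most $p/8$ for large $n$.

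\emph{Aggregation.} For $x\in[-b,b]^d$ let $\cW(x)$ be the set of grid cubes that meet $B(x,r)$. They lie in $B(x,2r)$, and $|\cW(x)|\geq(r/r')^d$. The grid splits into $2^d$ parity classes, within each of which the marks are independent. Hoeffding's inequality in each class shows that fewer than $p|\cW(x)|/2$ cubes of $\cW(x)$ err, except with a probability that decays faster than every power of $n$. There are only polynomially many sets $\cW(x)$ and levels $\rho=j\e\leq b$. With probability at least $1-2/n$, the bound therefore holds for all of them, the Poisson sample is available, and the event in \eqref{eq:sup} occurs. We assume this from now on.

For $\rho=j\e$, let $L_j$ be the set of all $x\in[-b,b]^d$ for which at least $p|\cW(x)|/2$ cubes of $\cW(x)$ are marked, or $\tilde h\geq\rho+\eta$ somewhere in $B(x,2r)$. If $B(x,2r)$ misses $M_\rho$, then all cubes of $\cW(x)$ are empty and neither condition holds. Hence $L_j\subset M_\rho^{+2r}$. Conversely, let $\rho+\e\leq\rss$ and $x\in M_{\rho+\e}$, and suppose that the second condition fails. Then $h\leq\rho+2\eta$ on $B(x,2r)$. By Assumption I, $M_{\rho+\e}$ fills at least a fraction $2p$ of the union of $\cW(x)$. So at least $p|\cW(x)|$ of these cubes are full, and $x\in L_j$.

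We have shown \eqref{eq:incl} with $2r$ in place of $r$. Since $\varsigma>\alpha/\kappa$ gives $r=o(\e^{1/\kappa})$, Lemma \ref{lem:generic} yields an estimate with error at most $2\e\lesssim w^\alpha$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:minimax}}
The lower bound follows from Theorem \ref{thm:lower}. For the upper bound we truncate estimates to $[0,b]$. It then suffices to verify the assumptions of Lemma \ref{lem:generic} with $\e\lesssim(\log n/n)^{s/(2s+d)}$ on an event of probability at least $1-1/n$.

If $s=\alpha$, we use \eqref{eq:sup} and take $\e:=2\eta$, $L_j:=\{\tilde h\geq j\e+\eta\}$, and $r:=\e^{1/\kappa}/(4b)$.

If $s=\gamma\kappa$, let $\hat h$ be the histogram with cells of side $\delta:=(\log n/n)^{1/(2s+d)}$, and let $\e:=c_0\delta^s$. For large $c_0$, Bernstein's inequality shows that with probability at least $1-1/n$ the value of $\hat h$ on every cell is within $\e/2$ of the average of $h$ over that cell. The set $A_j:=\{\hat h\geq(j+\frac12)\e\}$ then satisfies $M_{(j+1)\e}^{-\delta}\subset A_j\subset M_{j\e}^{+\delta}$. By Assumption T, the sets $L_j:=A_j^{+b\delta^\gamma}$ satisfy \eqref{eq:incl} with $r:=2b\delta^\gamma$, and $4r\leq\e^{1/\kappa}/b$ holds for large $c_0$. Neither case uses Assumption I.
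\end{proofof}

\begin{thebibliography}{99}

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem{CDRV} A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, 49, 2021. arXiv:1809.08330.

\bibitem{CDKL} K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Trans. Inform. Theory}, 60, 2014. arXiv:1406.1546.

\bibitem{CF} A.~Cuevas and R.~Fraiman. A plug-in approach to support estimation. \emph{Ann. Statist.}, 25, 1997.

\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

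\bibitem{Gacs} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.}, 103, 2001.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.

\bibitem{HJM} Y.~Han, J.~Jiao, and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields}, 177, 2020. arXiv:1710.03863.

\bibitem{Hartigan75} J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem{St15} I.~Steinwart. Fully adaptive density-based clustering. \emph{Ann. Statist.}, 43:2132--2167, 2015.

\bibitem{SST} I.~Steinwart, B.~K. Sriperumbudur, and P.~Thomann. Adaptive clustering using kernel density estimators. \emph{J. Mach. Learn. Res.}, 24, 2023. Section numbers refer to arXiv:1708.05254.

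\bibitem{WLR} D.~Wang, X.~Lu, and A.~Rinaldo. DBSCAN: Optimal rates for density-based cluster estimation. \emph{J. Mach. Learn. Res.}, 20, 2019. Section numbers refer to arXiv:1706.03113.

\end{thebibliography}
\end{document}
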